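\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Low}{\mathsf{Low}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}

\title{Kernel methods on anisotropic Gaussian data:\\ learnable targets and the existence of scaling laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
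\maketitle

\begin{abstract}
Power-law covariances are often proposed as the origin of power-law learning curves. We determine when this is so for kernel methods on Gaussian data. For an arbitrary covariance, we assign an explicit cost to each Hermite polynomial. In every dimension and for every target in $L^4$, kernel ridge regression with the Laplace kernel and $n$ samples learns the components of cost below $c\log n$. No predictor of polynomial norm built on a radial, inner-product or ReLU network kernel learns those of cost above $C\log n$. Hence a target has a power-law learning curve, or satisfies a source condition, if and only if its Hermite energy decays exponentially in the cost. For covariance eigenvalues $j^{-\alpha}$ with $\alpha>1$, the largest learnable degree is of order $(\log n)^{\alpha+1}$, and the smoothness that guarantees a scaling law is exactly Gevrey regularity of order $(\alpha+1)/2$. A single ReLU neuron along the top principal direction is learned at the rate $(\log n)^{-3(\alpha+1)/2}$. No rotation-invariant kernel does better with polynomial norm, although the effective dimension of the data is bounded.
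\end{abstract}

\section{Introduction}

Let $(x_i,y_i)_{i\le n}$ be i.i.d.\ samples with regression function $f_\star(x)=\EE[y|x]$ and noise variance $\sigma_\varepsilon^2=\EE(y-f_\star(x))^2<\infty$. For a kernel $k$ with reproducing kernel Hilbert space (RKHS) $\HH$, kernel ridge regression (KRR) and the excess risk are
\begin{equation}
\hat f_\lambda=\arg\min_{f\in\HH}\Big\{\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|f\|_\HH^2\Big\},\qquad R(f)=\EE_x(f(x)-f_\star(x))^2 .
\end{equation}
The classical route to a \emph{scaling law} $\EE R(\hat f_\lambda)=O(n^{-a})$ makes two assumptions on the integral operator $T$ of $k$ \citep{CdV07}. The \emph{capacity condition} asks that its eigenvalues decay as a power. The \emph{source condition} asks that $f_\star=T^r\psi$ for some $r>0$ and $\psi\in L^2$. Solvable models of neural scaling laws start from similar assumptions \citep{MRS22,BDKLS24}.

\citet{WL25} proposed to start from the data instead, taking $x\sim\mathcal N(0,\Sigma)$ with eigenvalues
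\begin{equation}\label{eq:power}
\sigma_j\propto j^{-\alpha},\quad 1\le j\le d,\qquad \Tr\Sigma=1 .
\end{equation}
They showed that polynomial kernels have eigenvalues of order $\sigma^\beta=\prod_j\sigma_j^{\beta_j}$, which gives a capacity condition when $\alpha>1$. For $\alpha<1$, $n\asymp d^\kappa$ and a kernel defined to be diagonal in the Hermite basis, they showed that KRR learns the modes with $\sigma^\beta\gg1/n$. These have degree at most $\kappa/(1-\alpha)$. They left open the risk of other kernels and the range $\alpha\ge1$. \citet{RWL26} have since obtained sharp risk asymptotics, including for $\alpha>1$, when both the kernel and the target are polynomials.

In these risk results the degree stays bounded. The bound $\kappa/(1-\alpha)$ diverges at $\alpha=1$, and for $\alpha>1$ the effective dimension $\Tr\Sigma/\sigma_1$ is bounded. One might then expect kernels to behave as in fixed dimension, where a ReLU neuron or a halfspace is learned at a polynomial rate. Deciding this requires degrees that grow with $n$, and leads to the question of this paper:
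\begin{center}
\emph{Which targets can a kernel method learn from $n$ anisotropic samples,\\ and when does a power law in the data give a power law in the risk?}
\end{center}
Our \textbf{main contributions} are the following.
\begin{itemize}
\item \textbf{The learning curve of every target.} For any covariance, dimension and sample size, one explicit cost on Hermite polynomials determines what standard kernels can learn, up to replacing $n$ by a fixed power of $n$. One fixed kernel, the Laplace kernel, attains this limit (Theorems~\ref{thm:operator} and~\ref{thm:main}).
\item \textbf{A criterion for scaling laws.} We give a necessary and sufficient condition on $(\Sigma,f_\star)$ for a scaling law, and show that it is equivalent to a source condition (Corollary~\ref{cor:criterion}).
\item \textbf{Strong anisotropy.} For $\alpha>1$ we compute the learning curves of single-index targets and the exact smoothness threshold for a scaling law (Theorem~\ref{thm:index} and Corollary~\ref{cor:gevrey}). The expectation above turns out to be false for every trace-class rotation-invariant kernel, even for a perfectly aligned target (Corollary~\ref{cor:barrier}).
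\end{itemize}
These results decide whether a scaling exponent exists, but do not give its value. For the ReLU neurons and halfspaces of Section~\ref{sec:examples} they give the risk up to a constant factor.

\subsection*{Further related works}
\paragraph{Hermite structure of kernels:} \citet{KTLS25} proposed that rotation-invariant kernels are approximately diagonal in the Hermite basis, and proved this in two wide-kernel limits. Theorem~\ref{thm:operator} and Proposition~\ref{prop:approx} give a coarser form of this picture that needs no limit. \citet{PXZ26} determined the spectrum of polynomial random features on power-law data. The link between Gaussian kernels and Hermite spaces through Mehler's formula is classical. See \citet{GHHR22} for infinitely many variables.

\paragraph{Barriers for kernel methods:} When the effective dimension grows polynomially with $n$, rotation-invariant kernels learn only polynomials of bounded degree \citep{GMMM21,DWY21}, and alignment with a spiked covariance raises this degree \citep{GMMM20}. \citet{YS19} showed that random features fail on a suitably chosen ReLU neuron in high dimension. Our barrier holds for one fixed distribution of bounded effective dimension and one fixed target. It also differs from the logarithmic rates of \citet{SZ03}, which are caused by an overly smooth kernel and disappear for the Laplace kernel.

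\paragraph{Regression in infinite dimension:} Worst-case rates over classes of finite smoothness are slower than any power \citep{Mas12,AGM24,AMP25}, while certain holomorphic classes admit algebraic rates \citep{RWZ24,HWZ26}. Those results concern the hardest function in a class. Our bounds hold for each target, including functions of one coordinate, which are statistically easy.

\subsection*{Notation}
We allow $d=\infty$, in which case $\RR^d$ means $\ell^2$. Throughout, $x\sim\mathcal N(0,\Sigma)$ with $\Sigma=\mathrm{diag}(\sigma_j)$, $\sigma_1\ge\sigma_2\ge\dots>0$ and $\Tr\Sigma=1$. We assume \eqref{eq:power} only where stated. Put $z_j=x_j/\sqrt{\sigma_j}$. The orthonormal Hermite polynomials are $\He_m$. For a finitely supported multi-index $\beta$ we write $\He_\beta(x)=\prod_j\He_{\beta_j}(z_j)$, $|\beta|=\sum_j\beta_j$ and $f_\beta=\EE[f\He_\beta]$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. The Gaussian kernel $G_t(x,x')=e^{-t\|x-x'\|^2/4}$ has RKHS $\HH_t$. The Laplace kernel is $e^{-\|x-x'\|}$. Positive constants $c,C$ may change from line to line.

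\section{Main results}

All our results are expressed through the following quantity.

\begin{definition}[Hermite cost]\label{def:cost}
For $t>0$ and a multi-index $\beta$, let
\[
I(t)=\frac12\sum_j\log(1+t\sigma_j),\qquad \Omega_t(\beta)=\sum_j\beta_j\log\Big(1+\frac1{t\sigma_j}\Big),\qquad
\omega(\beta)=\inf_{t>0}\big\{I(t)+\Omega_t(\beta)\big\}.
\]
For $L>0$, the modes of low cost, their largest degree, and the tail of a function $f$ are
\[
\Low(L)=\{\beta:\omega(\beta)\le L\},\qquad D(L)=\max_{\beta\in\Low(L)}|\beta|,\qquad \cE_f(L)=\Big(\sum_{\omega(\beta)>L}f_\beta^2\Big)^{1/2}.
\]
\end{definition}

To interpret this, observe $x$ in white noise of variance $1/t$. Then $I(t)$ is the mutual information between $x$ and the observation, and $e^{-\Omega_t(\beta)}$ is the fraction of the energy of $\He_\beta$ that can be predicted from it. A finer resolution makes $\He_\beta$ more visible, but it must be paid for in all coordinates at once.

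\begin{proposition}\label{prop:degree}
Assume \eqref{eq:power} and $n=d^\kappa$, with $\alpha\ge0$ and $\kappa>0$ fixed. For large $d$,
\[
D(\log n)\ \begin{cases}=\lfloor\kappa/(1-\alpha)\rfloor&\text{if }\alpha<1\text{ and }\kappa/(1-\alpha)\notin\mathbb N,\\ \asymp\log n&\text{if }\alpha=1,\\ \asymp(\log n)^{\alpha+1}&\text{if }\alpha>1.\end{cases}
\]
The last line also holds for $d=\infty$. If $\alpha<1$ and $|\beta|$ is bounded, then $e^{-\omega(\beta)}\asymp\sigma^\beta$.
\end{proposition}

Thus $\omega$ reproduces the eigenvalues and the maximal degree found by \citet{WL25}, and continues them past $\alpha=1$. The proof is in Appendix~\ref{app:power}.

\subsection{The kernel operator in the Hermite basis}

\begin{definition}[Standard kernels]
Let $h(s)=\sum_mh_ms^m$ with $h_m\ge0$, and let $\eta\in(0,1]$. A kernel is \emph{standard} if it has one of the following forms.
\begin{itemize}
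\item[(R)] $k=\int_{[0,\infty)}G_t\,\mu(dt)$ for a probability measure $\mu$.
\item[(I)] $k(x,x')=h(\langle x,x'\rangle)$, with $A_k:=\EE\,h((1+\eta)\|x\|^2)<\infty$.
\item[(N)] $k(x,x')=(\|\tilde x\|\|\tilde x'\|)^p\,h\big(\frac{\langle\tilde x,\tilde x'\rangle}{\|\tilde x\|\|\tilde x'\|}\big)$, with $\tilde x=(x,b)$, $b\in[0,1]$, $p\in\{0,1\}$ and $A_k:=\sum_mh_m(m+1)^\eta<\infty$.
\end{itemize}
\end{definition}

Family (R) consists of the continuous radial kernels with unit diagonal that are positive definite in every dimension \citep{Sch38}. It contains the Gaussian, Laplace and Mat\'ern kernels at every bandwidth. Family (I) consists of the inner-product kernels, under a slight strengthening of the trace-class condition. Family (N) contains the conjugate and neural tangent kernels of ReLU networks of any depth, with biases in the first layer at most. Indeed these satisfy $h(1)-h(1-\delta)=O(\sqrt\delta)$ \citep{BB21}, so $\sum_{m>M}h_m=O(M^{-1/2})$ and $\eta=1/4$ works.

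\begin{theorem}\label{thm:operator}
For every $d$, every $\Sigma$ and every standard kernel $k$,
\begin{equation}\label{eq:embed}
\sum_\beta e^{c_k\omega(\beta)}f_\beta^2\le C_k\|f\|_\HH^2\qquad\text{for all }f\in\HH .
\end{equation}
Here $(c_k,C_k)$ is $(1/2,1)$ for (R), $(\eta/10,A_k)$ for (I), and $(\eta/24,CA_k)$ for (N), with $C$ absolute. For (R) we also have $f_\beta^2\le e^{-\omega(\beta)}\|f\|_\HH^2$ for each $\beta$.
\end{theorem}

\begin{proof}[Sketch of the Proof:]
Write the operator of $G_t$ in the Hermite basis and multiply it on both sides by the diagonal weight $e^{(I(t)+\Omega_t)/4}$. A Gaussian integral shows that the result has Hilbert--Schmidt norm exactly one, for every $\Sigma$ and $t$. Since $\omega\le I(t)+\Omega_t$, the same bound holds at all bandwidths, hence for mixtures. Family (I) follows from a companion integral, and (N) by writing its features as superpositions of Gaussian features. The full proof is in Appendix~\ref{app:operator}.
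\end{proof}

In the other direction, the Laplace RKHS approximates the low-cost part of any target with controlled norm.

\begin{proposition}\label{prop:approx}
Let $\HH$ be the Laplace RKHS. Let $f\in L^4$, $t\ge1$, $L\ge0$, and let $M\ge8I(t)$ be an integer. There is $g\in\HH$ such that, with $C$ absolute,
\[
\|f-g\|\le\Big(\sum_{\Omega_t(\beta)>L}f_\beta^2\Big)^{1/2}+2e^{-M/4}\|f\|_{L^4},\qquad \|g\|_\HH^2\le Ce^{L+16M}\|f\|^2 .
\]
\end{proposition}

\begin{proof}[Sketch of the Proof:]
Let $P$ be the Hermite truncation of $f$. Mehler's formula puts $e^{-Q}P$ in a Gaussian RKHS, for an explicit quadratic form $Q$. The unwanted factor $e^{-Q}$ is removed by combining the functions $e^{-\theta Q}$, $1\le\theta\le6$, into a cutoff that is close to one on typical data. This uses a range of bandwidths, all of which are present in the Laplace kernel. The full proof is in Appendix~\ref{app:risk}.
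\end{proof}

\subsection{Consequences for learning}

The next theorem is our main result.

\begin{theorem}\label{thm:main}
Let $d$, $\Sigma$, $n\ge2$ and $f_\star\in L^4$ be arbitrary.
\begin{itemize}
\item[(a)] KRR with the Laplace kernel and $\lambda=n^{1/3}$ satisfies, for absolute constants $c,C$,
\[
\sqrt{\EE R(\hat f_\lambda)}\le\cE_{f_\star}(c\log n)+C(\|f_\star\|_{L^4}+\sigma_\varepsilon)\,n^{-c}.
\]
\item[(b)] For every standard kernel, every $A>0$ and every $f\in\HH$ with $\|f\|_\HH^2\le n^A$,
\[
\sqrt{R(f)}\ge\cE_{f_\star}\Big(\frac{A+2}{c_k}\log n\Big)-\frac{\sqrt{C_k}}n .
\]
The same bound holds for $\sqrt{\EE R(f)}$ if $f$ is random and $\EE\|f\|_\HH^2\le n^A$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:main}
The theorem and the last two points below are proved in Appendix~\ref{app:risk}.
\begin{itemize}
\item Since $\lambda\|\hat f_\lambda\|_\HH^2\le\sum_iy_i^2$, part (b) covers KRR with any $\lambda\ge n^{-O(1)}$, with or without noise. Lemma~\ref{lem:ridgeless} extends it to all $\lambda\ge0$ for a fixed kernel on infinite-dimensional power-law data. Within (R) the constants are uniform, so the kernel may be chosen after seeing the data.
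\item For $\alpha<1$ and $n=d^\kappa$, the same estimates give the exact exponent. With $\lambda=n^{\delta/4}$, the Laplace kernel learns all modes with $\sigma^\beta\ge n^{-1+2\delta}$, and the coefficient of $\hat f_\lambda$ on any mode of bounded degree with $\sigma^\beta\le n^{-1}$ tends to zero. This is the threshold that \citet{WL25} found for their Hermite kernel.
\item In general, a criterion that depends only on the $|f_\beta|$ must lose a power. For $\Sigma=I_d/d$, the targets $d^{-1/2}\sum_j\He_2(z_j)$ and $d^{-1/2}\sum_j(-1)^j\He_2(z_j)$ have the same $|f_\beta|$. Within (R), the first can be approximated with squared norm $O(d)$, while the second needs order $d^2$.
\end{itemize}
\end{remark}

Replacing $n$ by a power of $n$ does not affect whether a scaling law exists, so that question has an exact answer.

\begin{corollary}\label{cor:criterion}
Fix $\Sigma$ and $f_\star\in L^4$. The following are equivalent.
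\begin{itemize}
\item[(i)] $\sum_\beta e^{\epsilon\omega(\beta)}(f_\star)_\beta^2<\infty$ for some $\epsilon>0$.
\item[(ii)] For some standard kernel and some $\lambda_n\ge n^{-O(1)}$, we have $\EE R(\hat f_{\lambda_n})=O(n^{-a})$ with $a>0$.
\item[(iii)] For some standard kernel, $f_\star$ satisfies a source condition with $r>0$.
\end{itemize}
When they hold, (ii) and (iii) hold for the Laplace kernel, and we say that $f_\star$ \emph{has a scaling law}.
\end{corollary}

\subsection{Strongly anisotropic data}\label{sec:strong}

In this subsection we assume \eqref{eq:power} with $\alpha>1$ and $d=\infty$. Consider a single-index target $f_\star=g(\sum_jv_jz_j)$, where $\sum_jv_j^2=1$ and $g=\sum_mg_m\He_m\in L^4$. We consider two kinds of direction and attach an exponent $q$ to each.
\begin{itemize}
\item $v$ is \emph{aligned} if $\sum_jv_j^2/\sigma_j<\infty$, that is, if $f_\star=g(\langle w,x\rangle)$ with $w\in\ell^2$. We then set $q=\alpha+1$.
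\item $v$ is \emph{spread} if $v_j^2\asymp j^{-q}$ for some $1<q<\alpha+1$.
\end{itemize}

\begin{theorem}\label{thm:index}
Let $v$ be aligned or spread. For the predictor $\hat f_\lambda$ of Theorem~\ref{thm:main}(a), and for every $f$ as in Theorem~\ref{thm:main}(b),
\[
\EE R(\hat f_\lambda)\le2\sum_{m>c(\log n)^q}g_m^2+Cn^{-c},\qquad R(f)\ge\frac14\sum_{m>C(\log n)^q}g_m^2-Cn^{-2},
\]
with constants independent of $n$ and $f$. The target has a scaling law if and only if $g$ is smooth and $\|g^{(\ell)}\|\le B^{\ell+1}\ell!^{\,q/2}$ for some $B$ and all $\ell\ge0$.
\end{theorem}

Alignment therefore raises the power of the logarithm, up to $\alpha+1$ and no further. The derivative condition is a form of Gevrey regularity, and its threshold extends to general targets. Let $\mathcal G^s$ be the set of smooth $f:\ell^2\to\RR$ whose Fr\'echet derivatives satisfy $\sup_x\|\nabla^\ell f(x)\|_{\rm op}\le B^{\ell+1}\ell!^{\,s}$ for some $B$ and all $\ell\ge0$. The value $s=1$ corresponds to analytic functions.

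\begin{corollary}\label{cor:gevrey}
Every function in $\mathcal G^s$ has a scaling law if and only if $s\le(\alpha+1)/2$. For larger $s$ there is a counterexample that depends only on $x_1$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:power}.

\subsection{Arbitrary rotation-invariant kernels}

Finally, consider all kernels of the form
\begin{equation}\label{eq:rot}
k(x,x')=\sum_{m\ge0}k_m(\|x\|,\|x'\|)\,\langle u,u'\rangle^m,\qquad u=\frac x{\|x\|},\qquad \Tr T=\EE\,k(x,x)<\infty,
\end{equation}
where each $k_m$ is a continuous positive semi-definite kernel on $(0,\infty)$. This form covers the standard kernels, and the kernels of fully connected networks with general activations and biases. Such a kernel can be tailored to any continuous function of $\|x\|$, so Theorem~\ref{thm:operator} cannot hold as stated. The next result shows that dependence on $\|x\|$ is all that is gained.

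\begin{theorem}\label{thm:rot}
Let $d\ge2$, let $\Sigma$ be arbitrary, and let $k$ be as in \eqref{eq:rot}. Let $f\in\HH$ and $\Lambda=\sqrt{\Tr T}\,\|f\|_\HH$. For every $L>0$ there are functions $a_\beta$ with $\EE\,a_\beta(\|x\|)^2\le\Lambda^2$ such that, with $c,C$ absolute,
\[
\EE\Big|f(x)-\sum_{\beta\in\Low(L)}a_\beta(\|x\|)\He_\beta(x)\Big|\le\frac{C\Lambda}{1-\sigma_1}\,e^{-cL}.
\]
\end{theorem}

\begin{corollary}\label{cor:barrier}
Assume \eqref{eq:power} with $\alpha>1$ and $d=\infty$, and let $f_\star=g(\sum_jv_jz_j)$ for any unit vector $v$. For each $A>0$ there is $c>0$ such that, for all large $n$, all kernels \eqref{eq:rot} and all $f\in\HH$ with $\Tr T\,\|f\|_\HH^2\le n^A$,
\[
R(f)\ge c(\log n)^{-3(\alpha+1)/2}\ \text{ if }g=\mathrm{ReLU},\qquad R(f)\ge c(\log n)^{-(\alpha+1)/2}\ \text{ if }g=\mathrm{sign}.
\]
In particular, neither target satisfies a source condition for any kernel \eqref{eq:rot}.
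\end{corollary}

The proofs are in Appendix~\ref{app:rot}.

\section{Examples}\label{sec:examples}

We keep the setting of Section~\ref{sec:strong}.

\begin{example}[Neurons and halfspaces]
For the ReLU, $g_m^2\asymp m^{-5/2}$ along even $m$, and $g_m=0$ for odd $m>1$. For the sign function, $g_m^2\asymp m^{-3/2}$ along odd $m$, and $g_m=0$ for even $m$. By Theorem~\ref{thm:index}, the Laplace kernel has
\[
\EE R(\hat f_\lambda)\asymp(\log n)^{-3q/2}\quad\text{(ReLU)},\qquad \EE R(\hat f_\lambda)\asymp(\log n)^{-q/2}\quad\text{(sign)}.
\]
For aligned $v$ these rates match Corollary~\ref{cor:barrier}, so they are optimal over all kernels \eqref{eq:rot}. In contrast, for $d=1$ we have $\omega(m)=\frac12\log m+O(1)$, so both targets have a scaling law. For $\mathrm{ReLU}(x_1)$, the scaling law is therefore destroyed by the low-variance coordinates that the target ignores.
\end{example}

\begin{example}[An analytic neuron]
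The function $\tanh$ is bounded and analytic on a strip but is not entire. So it satisfies the derivative condition of Theorem~\ref{thm:index} exactly when $q\ge2$. An aligned $\tanh$ neuron has a scaling law for every $\alpha>1$. With weights $w_j=\pm1$ we have $v_j^2=\sigma_j$ and $q=\alpha$, so there is a scaling law if and only if $\alpha\ge2$.
\end{example}

\section*{Conclusion}

On Gaussian data, one explicit cost describes what standard kernels learn with polynomially many samples, from fixed dimension through the high-dimensional regime to infinite dimension. For power-law data with $\alpha>1$, a bounded effective dimension and a perfectly aligned target do not suffice for a scaling law. An aligned single-index target must also have Gevrey regularity of order $(\alpha+1)/2$. Two questions are not addressed here: the value of the exponent when it exists, and the form of the cost for non-Gaussian data.

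\begin{thebibliography}{99}\small
\bibitem[Adcock et~al.(2024)]{AGM24} B.~Adcock, M.~Griebel and G.~Maier. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440, 2024.
\bibitem[Adcock et~al.(2025)]{AMP25} B.~Adcock, G.~Maier and R.~Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805, 2025.
\bibitem[Bachmayr et~al.(2017)]{BCDM17} M.~Bachmayr, A.~Cohen, R.~DeVore and G.~Migliorati. Sparse polynomial approximation of parametric elliptic PDEs. Part II: lognormal coefficients. \emph{ESAIM: M2AN}, 51, 2017.
\bibitem[Bahri et~al.(2024)]{BDKLS24} Y.~Bahri, E.~Dyer, J.~Kaplan, J.~Lee and U.~Sharma. Explaining neural scaling laws. \emph{PNAS}, 121, 2024.
\bibitem[Bietti and Bach(2021)]{BB21} A.~Bietti and F.~Bach. Deep equals shallow for ReLU networks in kernel regimes. \emph{ICLR}, 2021.
\bibitem[Caponnetto and De~Vito(2007)]{CdV07} A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.}, 7, 2007.
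\bibitem[Donhauser et~al.(2021)]{DWY21} K.~Donhauser, M.~Wu and F.~Yang. How rotational invariance of common kernels prevents generalization in high dimensions. \emph{ICML}, 2021.
\bibitem[Edelman(1988)]{Ede88} A.~Edelman. Eigenvalues and condition numbers of random matrices. \emph{SIAM J. Matrix Anal. Appl.}, 9, 1988.
\bibitem[Ghorbani et~al.(2020)]{GMMM20} B.~Ghorbani, S.~Mei, T.~Misiakiewicz and A.~Montanari. When do neural networks outperform kernel methods? \emph{NeurIPS}, 2020.
\bibitem[Ghorbani et~al.(2021)]{GMMM21} B.~Ghorbani, S.~Mei, T.~Misiakiewicz and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 49, 2021.
\bibitem[Gnewuch et~al.(2022)]{GHHR22} M.~Gnewuch, M.~Hefter, A.~Hinrichs and K.~Ritter. Countable tensor products of Hermite spaces and spaces of Gaussian kernels. \emph{J. Complexity}, 71, 2022.
\bibitem[Hoang et~al.(2026)]{HWZ26} L.~D. Hoang, S.~Wang and J.~Zech. Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295, 2026.
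\bibitem[Karkada et~al.(2025)]{KTLS25} D.~Karkada, J.~Turnbull, Y.~Liu and J.~B. Simon. Predicting kernel regression learning curves from only raw data statistics. arXiv:2510.14878, 2025.
\bibitem[Maloney et~al.(2022)]{MRS22} A.~Maloney, D.~A. Roberts and J.~Sully. A solvable model of neural scaling laws. arXiv:2210.16859, 2022.
\bibitem[Mas(2012)]{Mas12} A.~Mas. Lower bound in regression for functional data by representation of small ball probabilities. \emph{Electron. J. Stat.}, 6, 2012.
\bibitem[Paquette et~al.(2026)]{PXZ26} E.~Paquette, K.~L. Xiao and Y.~Zhu. Power-law spectrum of the random feature model. arXiv:2603.14578, 2026.
\bibitem[Reinhardt et~al.(2024)]{RWZ24} N.~Reinhardt, S.~Wang and J.~Zech. Statistical learning theory for neural operators. arXiv:2412.17582, 2024.
\bibitem[Rizzi et~al.(2026)]{RWL26} L.~Rizzi, A.~Wortsman Zurich and B.~Loureiro. Learning between the peaks: sharp asymptotics for kernel ridge regression under power-law anisotropy. arXiv:2608.28564, 2026.
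\bibitem[Schoenberg(1938)]{Sch38} I.~J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.}, 39, 1938.
\bibitem[Smale and Zhou(2003)]{SZ03} S.~Smale and D.-X. Zhou. Estimating the approximation error in learning theory. \emph{Anal. Appl.}, 1, 2003.
\bibitem[Wortsman and Loureiro(2025)]{WL25} A.~Wortsman and B.~Loureiro. Kernel ridge regression under power-law data: spectrum and generalization. arXiv:2510.04780, 2025.
\bibitem[Yehudai and Shamir(2019)]{YS19} G.~Yehudai and O.~Shamir. On the power and limitations of random features for understanding neural networks. \emph{NeurIPS}, 2019.
\bibitem[Zhang(2003)]{Zha03} T.~Zhang. Leave-one-out bounds for kernel methods. \emph{Neural Comput.}, 15, 2003.
\end{thebibliography}

\appendix

\section{Bounds on the Kernel Operator}\label{app:operator}

\subsection{Preliminaries}

The function $I$ is increasing and concave, with $\frac12\log(1+t)\le I(t)\le t/2$. Define $t_L$ by $I(t_L)=L$. For $\beta\ne0$ the infimum defining $\omega(\beta)$ is attained, and $\Omega_t(\beta)$ decreases in $t$. Hence
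\begin{equation}\label{eq:sandwich}
\Low(L)\subset\{\beta:\Omega_{t_L}(\beta)\le L\}\subset\Low(2L).
\end{equation}
Summing geometric series gives $\sum_\beta e^{-\Omega_t(\beta)}=e^{2I(t)}$. So each set $\{\Omega_t\le L\}$ is finite, and $|\Low(L)|\le e^{3L}$.

Write $[f]_c^2=\sum_\beta e^{c\omega(\beta)}f_\beta^2$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
[f]_{\theta c}\le[f]_c^\theta\,\|f\|^{1-\theta},\qquad0\le\theta\le1 .
\end{equation}
For a trace-class kernel and $\psi\in L^2$ we have
\begin{equation}\label{eq:dual}
\sup_{\|f\|_\HH\le1}\langle f,\psi\rangle^2=\langle\psi,T\psi\rangle .
\end{equation}
By duality, \eqref{eq:embed} is therefore equivalent to $T\preceq C_ke^{-c_k\omega}$, where $e^{-c_k\omega}$ acts diagonally on the Hermite basis. In this form the bound can be summed over kernels.

Finally, any centered Gaussian vector $X$ satisfies
\begin{equation}\label{eq:neg}
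\EE\|X\|^{-1/2}\le C(\EE\|X\|^2)^{-1/4}.
\end{equation}
Indeed $\|X\|^2/\EE\|X\|^2$ is a convex combination of squared standard normals, and $y\mapsto y^{-1/4}$ is convex.

\subsection{Two Gaussian integrals}

\begin{lemma}\label{lem:gauss}
The operator of $G_t$ satisfies $T\preceq e^{-\omega/2}$ and $\langle\He_\beta,T\He_\beta\rangle\le e^{-\omega(\beta)}$. For $0<t\le1/(6\sigma_1)$, the operator of $e^{t\langle x,x'\rangle}$ satisfies $T\preceq e^{3t/2}e^{-\omega/2}$.
\end{lemma}

\begin{proof}
The case $G_0=1$ is clear since $\omega(0)=0$, so let $t>0$. Both kernels are products over coordinates, so their Hermite matrices are tensor products. Fix a coordinate $j$ and put $s=t\sigma_j$. The corresponding factor is $\EE_a e^{az+\bar az'}$, with $a=a_1+ia_2$ and $a_2\sim\mathcal N(0,s/2)$. Here $a_1=0$ for $G_t$, and $a_1$ is an independent copy of $a_2$ for the exponential kernel. Since $\EE_z[\He_m(z)e^{az}]=e^{a^2/2}a^m/\sqrt{m!}$, this factor has matrix
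\[
T^{(j)}_{m\ell}=\EE\big[e^{\re a^2}a^m\bar a^\ell\big]/\sqrt{m!\,\ell!}.
\]
Let $B=\sqrt{1+1/s}$ and let $b$ be an independent copy of $a$. Then
\begin{equation}\label{eq:hs}
\sum_{m,\ell}B^{m+\ell}|T^{(j)}_{m\ell}|^2=\EE\exp\big(\re a^2+\re b^2+2B\re(a\bar b)\big).
\end{equation}
The exchange of sum and expectation follows from $2|ab|\le|a|^2+|b|^2$, using $s(B-1)<1$ for $G_t$ and $s(B+1)<1$ for the exponential kernel.

The right side of \eqref{eq:hs} factors over real and imaginary parts. For independent $X,Y\sim\mathcal N(0,s/2)$,
\[
\EE\,e^{\pm(X^2+Y^2)+2BXY}=\big((1\mp s)^2-s^2B^2\big)^{-1/2}.
\]
The imaginary parts therefore contribute $(1+s)^{-1/2}$. The real parts, when present, contribute $(1-3s)^{-1/2}$.

Let $W$ be diagonal with entries $e^{(I(t)+\Omega_t(\beta))/4}$. Taking the product over $j$, we get for $G_t$
\[
\|WTW\|_{\rm HS}^2=e^{I(t)}\prod_j(1+t\sigma_j)^{-1/2}=1 .
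\]
For the exponential kernel we get $\|WTW\|_{\rm HS}^2=\prod_j(1-3t\sigma_j)^{-1/2}\le e^{3t}$. Both operator bounds follow from $T\preceq\|WTW\|_{\rm HS}W^{-2}$ and $W^{-2}\preceq e^{-\omega/2}$.

For the diagonal bound, the factor of $G_t$ has $T^{(j)}_{mm}=(1+s)^{-1/2}\binom{2m}m4^{-m}(1+1/s)^{-m}$. Use $\binom{2m}m\le4^m$ and take the product over $j$.
\end{proof}

\begin{lemma}\label{lem:atom}
Let $\tilde x=(x,b)$ with $b\in[0,1]$, let $r=\|\tilde x\|$ and $p\in\{0,1\}$. Let $F$ be a tensor of order $m$ with Hilbert--Schmidt norm at most one. Then $\phi=r^{p-m}\langle F,\tilde x^{\otimes m}\rangle$ satisfies $[\phi]_{1/8}\le C(m+1)^{3/2}$, with $C$ absolute.
\end{lemma}

\begin{proof}
We have $G_t(x,x')=e^{-t(r^2+r'^2)/4}\sum_m\frac{(t/2)^m}{m!}\langle\tilde x,\tilde x'\rangle^m$. Hence
\[
\phi_t=\sqrt{(t/2)^m/m!}\;e^{-tr^2/4}\langle F,\tilde x^{\otimes m}\rangle
\]
has norm at most one in $\HH_t$. Lemma~\ref{lem:gauss} gives $[\phi_t]_{1/2}\le1$, and \eqref{eq:holder} gives $[\phi_t]_{1/8}\le\|\phi_t\|^{3/4}$.

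Suppose first that $m>p$. With $y=tr^2/2$,
\[
\phi_t^2\le e^{-y}y^m/m!\le\min\{y^{p+1},\,1,\,(m+1)/y\}.
\]
Together with \eqref{eq:neg}, this gives $\|\phi_t\|\le C\min\{t^{(p+1)/2},(m/t)^{1/8}\}$. The Gamma integral for $r^{p-m}$ yields
\[
\phi=\frac{2^{-m/2}\sqrt{m!}}{\Gamma((m-p)/2)}\int_0^\infty(t/4)^{-p/2}\phi_t\,\frac{dt}t ,
\]
and the prefactor is at most $Cm^{5/4}$ by Stirling's formula. By Minkowski's inequality,
\[
[\phi]_{1/8}\le Cm^{5/4}\Big(\int_0^1t^{1/4}\frac{dt}t+\int_1^\infty(m/t)^{3/32}\frac{dt}t\Big)\le Cm^{3/2}.
\]

Three cases remain. If $m=p=0$, then $\phi$ is constant. If $m=p=1$, then $\phi$ is affine, and it suffices to note that $e^{\omega(e_j)}\le C/\sigma_j$ (take $t=1$). If $m=0$ and $p=1$, use $r=\pi^{-1/2}\int_0^\infty(1-e^{-tr^2/4})t^{-3/2}dt$. Here $[1-e^{-tr^2/4}]_{1/2}\le2$ and $\|1-e^{-tr^2/4}\|\le C\min\{1,t\}$, so \eqref{eq:holder} and Minkowski's inequality apply again.
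\end{proof}

\subsection{Proof of Theorem~\ref{thm:operator}}

For (R), integrate the bounds of Lemma~\ref{lem:gauss} against $\mu$ and use \eqref{eq:dual}.

For (I), let $T_m$ be the operator of $\langle x,x'\rangle^m$. Put $V_m=\EE\|x\|^{2m}$, so that $V_m\ge\max\{1,\sigma_1^mm!\}$. For $m\ge1$, apply Lemma~\ref{lem:gauss} with $t=\min\{m,1/(6\sigma_1)\}$:
\[
T_m\preceq m!\,t^{-m}e^{3t/2}e^{-\omega/2}\preceq27^mV_m\,e^{-\omega/2}.
\]
The outer bound also holds for $m=0$. Since $\|T_m\|_{\rm op}\le V_m$, \eqref{eq:holder} gives $T_m\preceq27^{\theta m}V_me^{-\theta\omega/2}$ for $\theta\in[0,1]$. Take $\theta=\eta/5$, for which $27^\theta\le1+\eta$, and sum against $h_m$.

For (N), the unit ball of the RKHS of the $m$-th term, without its coefficient $h_m$, consists of the functions $\phi$ of Lemma~\ref{lem:atom}. These satisfy $\|\phi\|^2\le2$. So \eqref{eq:holder} with $\theta=\eta/3$ gives $[\phi]_{\eta/24}^2\le C(m+1)^\eta$. Sum the corresponding operator bounds against $h_m$. \qed

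\section{Generalization Error}\label{app:risk}

\subsection{Proof of Proposition~\ref{prop:approx}}

Let $P=\sum_{\Omega_t(\beta)\le L}f_\beta\He_\beta$, which is a finite sum.

\paragraph{Step 1: Mehler's formula.} Fix $\tau\in[2t,4t]$ and define $\rho_j\in(0,1)$ by $\rho_j/(1-\rho_j^2)=\tau\sigma_j/2$. Set
\[
Q_\tau(x)=\sum_j\frac{\rho_jz_j^2}{2(1+\rho_j)}\le\frac\tau4\|x\|^2,\qquad Z=\prod_j(1-\rho_j^2)^{-1/2}.
\]
Mehler's formula reads
\[
\sum_m\rho^m\He_m(z)\He_m(z')=(1-\rho^2)^{-1/2}\exp\Big(-\frac{\rho(z-z')^2}{2(1-\rho^2)}+\frac{\rho(z^2+z'^2)}{2(1+\rho)}\Big).
\]
Taking the product over $j$ gives
\begin{equation}\label{eq:mehler}
G_\tau(x,x')=Z^{-1}\sum_\beta\rho^\beta\,(e^{-Q_\tau}\He_\beta)(x)\,(e^{-Q_\tau}\He_\beta)(x').
\end{equation}
For $d=\infty$ this holds on the diagonal by monotone convergence, and the series then converges absolutely everywhere.

Since $1/\rho_j=\rho_j+2/(\tau\sigma_j)\le1+1/(t\sigma_j)$, we have $\rho^{-\beta}\le e^{\Omega_t(\beta)}$. Since $\frac{1+\rho_j}{1-\rho_j}\le1+2\tau\sigma_j$ and $I(8t)\le8I(t)$, we also have
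\begin{equation}\label{eq:Z}
Z\le\prod_j\Big(\frac{1+\rho_j}{1-\rho_j}\Big)^{1/2}=\EE\,e^{2Q_\tau}\le e^{I(8t)}\le e^M .
\end{equation}
By \eqref{eq:mehler}, $\|e^{-Q_\tau}P\|_{\HH_\tau}^2\le e^{M+L}\|f\|^2$ and $\|e^{-Q_\tau}\|_{\HH_\tau}^2\le e^M$. Dilating $x$ in the second bound gives $\|e^{-aQ_\tau}\|_{\HH_{a\tau}}^2\le e^M$ for all $a\ge0$. Now $G_\tau G_{a\tau}=G_{(1+a)\tau}$, and RKHS norms are submultiplicative under products of kernels. Therefore
\begin{equation}\label{eq:theta}
\|e^{-\theta Q_\tau}P\|_{\HH_{\theta\tau}}^2\le e^{2M+L}\|f\|^2\qquad\text{for all }\theta\ge1 .
\end{equation}

\paragraph{Step 2: a cutoff.} Let $\chi_\tau(x)$ be the probability that a binomial variable with parameters $6M$ and $e^{-Q_\tau(x)/M}$ is at least $M$. Then $0\le\chi_\tau\le1$. Expanding the binomial probabilities gives
\[
\chi_\tau=\sum_{\ell=M}^{6M}b_\ell\,e^{-\ell Q_\tau/M},\qquad\sum_\ell|b_\ell|\le3^{6M},
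\]
with $b_\ell$ independent of $\tau$. Where $Q_\tau\le M$, the binomial mean exceeds $2.2M$, so $1-\chi_\tau\le e^{-M/4}$ by Hoeffding's inequality. By \eqref{eq:Z}, $\PP(Q_\tau>M)\le e^{-M}$. Hence $\|1-\chi_\tau\|_{L^4}\le2e^{-M/4}$.

Put $\chi=\frac1{2t}\int_{2t}^{4t}\chi_\tau\,d\tau$ and $g=\chi P$. Then $f-g=\chi(f-P)+(1-\chi)f$, and H\"older's inequality gives the first claim.

\paragraph{Step 3: the Laplace norm.} The Laplace kernel is $k=\pi^{-1/2}\int_0^\infty G_s\,s^{-3/2}e^{-1/s}ds$. For $t\ge1$ and $\theta\in[1,6]$, it follows that $\frac1{2t}\int_{2t}^{4t}G_{\theta\tau}\,d\tau\preceq C\sqrt t\,k$ as kernels. Let $g_\theta=\frac1{2t}\int_{2t}^{4t}e^{-\theta Q_\tau}P\,d\tau$. For any points $x_i$ and reals $a_i$, Jensen's inequality and \eqref{eq:theta} give
\[
\Big(\sum_ia_ig_\theta(x_i)\Big)^2\le C\sqrt t\,e^{2M+L}\|f\|^2\sum_{i,i'}a_ia_{i'}k(x_i,x_{i'}).
\]
This says that $g_\theta\in\HH$ with $\|g_\theta\|_\HH^2\le C\sqrt t\,e^{2M+L}\|f\|^2$. Finally, $g=\sum_\ell b_\ell g_{\ell/M}$, $\sqrt t\le e^{I(t)}\le e^{M/8}$ and $12\log3+2+\frac18<16$. This proves the second claim. \qed

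\medskip
For $L\ge1$, take $t=t_L\ge2$ and $M=\lceil8L\rceil$. By \eqref{eq:sandwich}, there is $g_L\in\HH$ with
\begin{equation}\label{eq:gL}
\|f-g_L\|\le\cE_f(L)+2e^{-2L}\|f\|_{L^4},\qquad\|g_L\|_\HH^2\le Ce^{129L}\|f\|^2 .
\end{equation}
We have not tried to optimize the numerical constants.

\subsection{Proof of Theorem~\ref{thm:main}}

We use a leave-one-out bound in the style of \citet{Zha03}, and include its short proof.

\begin{lemma}\label{lem:loo}
If $k(x,x)\le1$ and $\lambda\ge1$, then for every $g\in\HH$,
\[
\EE R(\hat f_\lambda)\le R(g)+\frac3\lambda\big(R(g)+\sigma_\varepsilon^2\big)+\frac{4\lambda}n\|g\|_\HH^2 .
\]
\end{lemma}

\begin{proof}
Draw $n+1$ samples, with kernel matrix $K$. Let $\bar f$ be the KRR fit on all of them, and $\hat f^{(i)}$ the fit without sample $i$. The leave-one-out identity is
\[
y_i-\bar f(x_i)=\lambda[(K+\lambda)^{-1}]_{ii}\,\big(y_i-\hat f^{(i)}(x_i)\big),
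\]
and $[(K+\lambda)^{-1}]_{ii}\ge1/(1+\lambda)$. By the optimality of $\bar f$,
\[
\sum_i\big(y_i-\hat f^{(i)}(x_i)\big)^2\le(1+1/\lambda)^2\Big(\sum_i(y_i-g(x_i))^2+\lambda\|g\|_\HH^2\Big).
\]
Take expectations, divide by $n+1$, subtract $\sigma_\varepsilon^2$, and use $(1+1/\lambda)^2\le1+3/\lambda\le4$.
\end{proof}

For (a), rescale so that $\|f_\star\|_{L^4}+\sigma_\varepsilon=1$, and put $L=(\log n)/400$. If $L<1$, take $g=0$ in Lemma~\ref{lem:loo} and enlarge $C$. Otherwise take $g=g_L$ from \eqref{eq:gL}. Then $R(g_L)\le9$ and $\|g_L\|_\HH^2\le Cn^{1/3}$, so $\EE R(\hat f_\lambda)\le R(g_L)+Cn^{-1/3}$. Together with \eqref{eq:gL}, this proves (a).

For (b), the triangle inequality and Theorem~\ref{thm:operator} give
\[
\cE_{f_\star}(L)\le\sqrt{R(f)}+\cE_f(L)\le\sqrt{R(f)}+\sqrt{C_k}\,e^{-c_kL/2}\|f\|_\HH .
\]
Choose $L=(A+2)(\log n)/c_k$. For random $f$, take expectations and use Jensen's inequality. \qed

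\paragraph{Details for Remark~\ref{rem:main}.} For the second point, apply Proposition~\ref{prop:approx} with $t=1$, $L=(1-\delta)\log n$ and $M=\lceil\delta(\log n)/32\rceil$, and then Lemma~\ref{lem:loo}. For bounded $\|f_\star\|_{L^4}$ and $\sigma_\varepsilon$, this gives $\EE R(\hat f_\lambda)\le\sum_{\Omega_1(\beta)>L}(f_\star)_\beta^2+o(1)$. Modes with $\sigma^\beta\ge n^{-1+2\delta}$ have bounded degree, so they satisfy $\Omega_1(\beta)\le L$ for large $n$. In the other direction, Theorem~\ref{thm:operator} gives $\EE(\hat f_\lambda)_\beta^2\le Cne^{-\omega(\beta)}/\lambda$, and $e^{-\omega(\beta)}\asymp\sigma^\beta$ by Proposition~\ref{prop:degree}.

For the third point, a Taylor expansion shows that the first target equals $\sqrt{8d}\,(1-e^{(1-\|x\|^2)/4})+O(d^{-1/2})$ in $L^2$. This function has squared norm $O(d)$ for the kernel $(1+G_1)/2$. For the second target $\psi$, permutation symmetry gives $\langle\psi,T\psi\rangle\le2\langle\He_{2e_1},T\He_{2e_1}\rangle\le Cd^{-2}$ for every kernel in (R). Conclude by \eqref{eq:dual}.

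\subsection{Proof of Corollary~\ref{cor:criterion}}

Condition (i) holds if and only if $\cE_{f_\star}(L)$ decays exponentially in $L$. By Theorem~\ref{thm:main}(a), it implies (ii) for the Laplace kernel. Conversely, $\EE\|\hat f_\lambda\|_\HH^2\le n\,\EE y^2/\lambda$, so (ii) implies (i) by Theorem~\ref{thm:main}(b).

Let $\Pi_\delta$ be the spectral projection of $T$ onto $[0,\delta]$. If (iii) holds, then $f=f_\star-\Pi_{1/n}f_\star$ has a representative in $\HH$ with
\begin{equation}\label{eq:trunc}
\|f\|_\HH^2\le n\|f_\star\|^2,\qquad R(f)=O(n^{-2r}).
\end{equation}
Theorem~\ref{thm:main}(b) then gives (i).

Finally, assume (i) and take the Laplace kernel. By \eqref{eq:dual}, $\|\Pi_\delta g\|\le\sqrt\delta\,\|g\|_\HH$ for $g\in\HH$. With $\delta=e^{-131L}$, \eqref{eq:gL} gives $\|\Pi_\delta f_\star\|\le\|f_\star-g_L\|+Ce^{-L}=O(\delta^a)$ for some $a>0$. Summing over dyadic $\delta$ shows that $f_\star$ lies in the range of $T^r$ for every $0<r<a$. \qed

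\section{Power-Law Data}\label{app:power}

\subsection{Proof of Proposition~\ref{prop:degree}}

Among multi-indices of degree $m$, the cost is smallest at $me_1$. Hence
\begin{equation}\label{eq:D}
D(L)=\Big\lfloor\max_{s>0}\frac{L-J(s)}{\log(1+1/s)}\Big\rfloor,\qquad J(s)=I(s/\sigma_1)=\frac12\sum_{j\le d}\log(1+sj^{-\alpha}).
\end{equation}
Take $L=\log n$. Only values of $s$ with $J(s)\le L$ matter.

If $\alpha<1$, then $J(s)\asymp sd^{1-\alpha}$ for $s\le1$. So $J(s)\le L$ forces $s\le CLd^{\alpha-1}$, and the ratio in \eqref{eq:D} is at most $\kappa/(1-\alpha)+o(1)$. The choice $s=d^{\alpha-1}$ attains this limit.

If $\alpha=1$, then $J(s)\sim\frac s2\log d$ for fixed $s$. So $J(s)\le L$ forces $s\le3\kappa$, and the ratio is $O(L)$. The choice $s=\kappa$ gives a ratio of order $L$.

If $\alpha>1$, comparison with an integral gives $J(s)\asymp s^{1/\alpha}$ for $1\le s\le d^\alpha$. So $J(s)\le L$ forces $s\le CL^\alpha$, and the ratio is $O(L^{\alpha+1})$. The choice $s=cL^\alpha$ attains this order.

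For the last claim, $t=1$ gives $\omega(\beta)\le\log(1/\sigma^\beta)+O(1)$. For $t\le1/\sigma_1$ we have $I(t)\ge t/4$, so
\[
I(t)+\Omega_t(\beta)\ge t/4-|\beta|\log t+\log(1/\sigma^\beta)\ge\log(1/\sigma^\beta)-O(1).
\]
For $t>1/\sigma_1$ we have $I(t)\ge cd^{1-\alpha}$, which exceeds $\log(1/\sigma^\beta)=O(\log d)$. \qed

\medskip
In the rest of this appendix, $\alpha>1$, $d=\infty$, $L\ge1$ and $t=t_L\asymp L^\alpha$. Put
\[
\nu_j=\frac1{t\sigma_j}\asymp(j/L)^\alpha,\qquad U_f(L)=\sum_{\Omega_t(\beta)>L}f_\beta^2 .
\]
By \eqref{eq:sandwich}, $\cE_f(2L)^2\le U_f(L)\le\cE_f(L)^2$. We will use the inequality $(1+\nu)^\theta-1\le\min\{\nu,\nu^\theta\}$ for $\theta\in(0,1]$.

\subsection{Proof of Theorem~\ref{thm:index}}

For $|\beta|=m$, the addition formula for Hermite polynomials gives $(f_\star)_\beta^2=g_m^2\frac{m!}{\beta!}\prod_jv_j^{2\beta_j}$. These weights are multinomial probabilities, so
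\[
U_{f_\star}(L)=\sum_mg_m^2\,\PP(\xi_1+\dots+\xi_m>L),
\]
where the $\xi_i$ are i.i.d.\ and equal $\log(1+\nu_j)$ with probability $v_j^2$. We claim that, for some fixed $\theta\in(0,1]$,
\begin{equation}\label{eq:mgf}
\EE e^{\theta\xi_1}\le1+CL^{1-q},\qquad\EE e^{-\xi_1}\le1-cL^{1-q}.
\end{equation}

If $v$ is aligned, take $\theta=1$. The first bound is $\sum_jv_j^2\nu_j\le C/t$. The second follows from $\nu_j\ge\nu_1\ge cL^{-\alpha}$.

If $v$ is spread, take $0<\theta<(q-1)/\alpha$. Then
\[
\EE e^{\theta\xi_1}-1\le C\sum_{j\le L}j^{-q}(j/L)^\alpha+C\sum_{j>L}j^{-q}(j/L)^{\alpha\theta}\le CL^{1-q}.
\]
The second bound comes from the indices $j>L$, which have $\nu_j\ge c$ and total weight at least $cL^{1-q}$.

By \eqref{eq:mgf} and Chernoff's bound, $\PP(\xi_1+\dots+\xi_m>L)$ is at most $e^{-\theta L/2}$ for $m\le cL^q$, and at least $1/2$ for $m>CL^q$. Therefore
\[
\frac12\sum_{m>CL^q}g_m^2\le U_{f_\star}(L)\le\sum_{m>cL^q}g_m^2+e^{-\theta L/2}\|g\|^2 .
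\]
Both risk bounds now follow from Theorem~\ref{thm:main}.

The same display shows that there is a scaling law if and only if $|g_m|\le Ce^{-cm^{1/q}}$ for some $c,C$. To translate this condition, recall that $\|g^{(\ell)}\|^2=\sum_{m\ge\ell}\frac{m!}{(m-\ell)!}g_m^2$, and that $(m/e)^\ell\le\frac{m!}{(m-\ell)!}\le m^\ell$. The decay of $g_m$ gives $\|g^{(\ell)}\|^2\le C\sum_mm^\ell e^{-2cm^{1/q}}\le C^{\ell+1}\ell!^{\,q}$. Conversely, the derivative bounds give $g_m^2\le B^2(eB^2\ell^q/m)^\ell$ for $\ell\le m$. Take $\ell=\lfloor\epsilon m^{1/q}\rfloor$ with $\epsilon$ small. \qed

\subsection{Proof of Corollary~\ref{cor:gevrey}}

\paragraph{Sufficiency.} It is enough to treat $f\in\mathcal G^s$ with $s=(\alpha+1)/2$. Fix $0<\theta<1-1/\alpha$ and put $b_j=(1+\nu_j)^\theta-1$. Then $tb_j\sigma_j\le\min\{1,\nu_j^{\theta-1}\}$, so
\[
\max_jb_j\sigma_j\le1/t,\qquad\sum_jb_j\sigma_j\le CL/t .
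\]
Let $\zeta$ have independent circular complex Gaussian coordinates with $\EE|\zeta_j|^2=b_j\sigma_j$. By Gaussian concentration, $\EE\|\zeta\|^{2\ell}\le(CL/t)^\ell$ for $\ell\le L$.

Let $W_\ell(\beta)=\sum_{|\gamma|=\ell}\prod_j\binom{\beta_j}{\gamma_j}b_j^{\gamma_j}$. As in \citet{BCDM17}, Parseval's identity for the derivatives of $f$ gives the first equality in
\[
S_\ell:=\sum_\beta W_\ell(\beta)f_\beta^2=\sum_{|\gamma|=\ell}\frac{b^\gamma\sigma^\gamma}{\gamma!}\|\partial^\gamma f\|^2=\frac1{\ell!^2}\,\EE\big|\nabla^\ell f(x)[\zeta,\dots,\zeta]\big|^2 .
\]
The second equality uses the orthogonality of the monomials $\zeta^\gamma$. Since $2s-2=\alpha-1$ and $t\asymp L^\alpha$, we obtain $S_\ell\le B^2\big(CB^2(\ell/L)^{\alpha-1}\big)^\ell$ for $\ell\le L$. Hence $S_\ell\le B^2e^{-\ell}$ for $\ell\le m:=\lfloor\epsilon L\rfloor$, where $\epsilon>0$ is a small constant.

Now $W_\ell(\beta)$ is the $\ell$-th elementary symmetric polynomial of the list in which $b_j$ appears $\beta_j$ times. So $\sum_\ell W_\ell=e^{\theta\Omega_t}$ and $W_{\ell+m}\le W_\ell W_m$. Whenever $W_m(\beta)\le1/2$, it follows that $e^{\theta\Omega_t(\beta)}\le2\sum_{\ell<m}W_\ell(\beta)$. Thus, for every $\beta$,
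\[
\mathbf 1\{\Omega_t(\beta)>L\}\le2W_m(\beta)+2e^{-\theta L}\sum_{\ell<m}W_\ell(\beta).
\]
Summing against $f_\beta^2$ gives $U_f(L)\le2B^2e^{-m}+4B^2e^{-\theta L}$, which decays exponentially in $L$.

\paragraph{Necessity.} Let $s>s_0:=(\alpha+1)/2$, and let $g(z)=\exp(-z^{-1/(s-1)})$ for $z>0$ and $g(z)=0$ otherwise. Cauchy's estimate on a disc of radius $cz$ about $z$ gives $\sup|g^{(\ell)}|\le B^{\ell+1}\ell!^{\,s}$. So $g(z_1)\in\mathcal G^s$.

Suppose that this target had a scaling law. By Theorem~\ref{thm:index} and the one-dimensional Sobolev inequality, $\sup_{[-1,1]}|g^{(\ell)}|\le C^{\ell+1}\ell!^{\,s_0}$. All derivatives of $g$ vanish at $0$, so Taylor's formula gives $g(z)\le\inf_\ell C^{\ell+1}\ell!^{\,s_0-1}z^\ell\le C\exp(-cz^{-1/(s_0-1)})$ for small $z>0$. This contradicts $s>s_0$. \qed

\section{Rotation-Invariant Kernels}\label{app:rot}

\subsection{Proof of Theorem~\ref{thm:rot}}

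We first show that $\phi=\langle F,u^{\otimes m}\rangle$ satisfies, uniformly in $m$,
\begin{equation}\label{eq:uniform}
\cE_\phi(L)\le\frac{C\|F\|_{\rm HS}}{1-\sigma_1}\,e^{-cL}.
\end{equation}
The case $m=0$ is trivial, so let $m\ge1$ and $\|F\|_{\rm HS}=1$. Lemma~\ref{lem:atom} with $b=p=0$ gives $\cE_\phi(L)\le Cm^{3/2}e^{-L/16}$.

For a second bound, let $u'$ be an independent copy of $u$, and let $x^\perp$ be the projection of $x$ orthogonal to $u'$. Given $u'$, the vector $x^\perp$ is Gaussian with $\EE\|x^\perp\|^2\ge1-\sigma_1$. Bound the operator norm of the second moment of $u^{\otimes m}$ by its Hilbert--Schmidt norm. Using $(1-y)^m\le(my)^{-1/8}$, Cauchy--Schwarz and \eqref{eq:neg}, we get
\[
\|\phi\|^4\le\EE\langle u,u'\rangle^{2m}\le m^{-1/8}\,\EE\big(\|x\|/\|x^\perp\|\big)^{1/4}\le C\big((1-\sigma_1)m\big)^{-1/8}.
\]
So $\cE_\phi(L)\le C((1-\sigma_1)m)^{-1/32}$. The geometric mean of the two bounds with weights $1/49$ and $48/49$ does not depend on $m$, and gives \eqref{eq:uniform}.

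Now expand $k_m(r,r')=\sum_ia_{m,i}(r)a_{m,i}(r')$ in an orthonormal basis of its RKHS, and view each $a_{m,i}$ as a function of $x$ through $\|x\|$. Then $\sum_{m,i}\|a_{m,i}\|^2=\Tr T$. Every $f\in\HH$ can be written as
\[
f=\sum_{m,i}a_{m,i}\,\phi_{m,i},\qquad\phi_{m,i}=\langle F_{m,i},u^{\otimes m}\rangle,\qquad\sum_{m,i}\|F_{m,i}\|_{\rm HS}^2=\|f\|_\HH^2 .
\]
By Cauchy--Schwarz, $\sum_{m,i}\|a_{m,i}\|\,\|F_{m,i}\|_{\rm HS}\le\Lambda$. Define $a_\beta=\sum_{m,i}(\phi_{m,i})_\beta\,a_{m,i}$, so that $\|a_\beta\|\le\Lambda$. The $L^1$ error in the theorem is at most $\sum_{m,i}\|a_{m,i}\|\,\cE_{\phi_{m,i}}(L)$, and \eqref{eq:uniform} concludes. \qed

\subsection{Proof of Corollary~\ref{cor:barrier}}

We restrict all functions to circles on which $\|x\|$ is constant, and compare Fourier coefficients. Constants may depend on $\alpha$, $v$ and $A$.

Choose $i$ with $v_i\ne0$ and any $j\ne i$. Write $(x_i,x_j)=\varrho(\cos\vartheta,\sin\vartheta)$, and let $\bar x$ collect the other coordinates. Then
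\[
\sum_lv_lz_l=a\varrho\cos(\vartheta-\vartheta_0)+b(\bar x),
\]
where $a>0$ and $b(\bar x)$ is a centered Gaussian variable, possibly zero. The event $\mathcal U=\{1\le\varrho\le2,\ |b(\bar x)|\le a/2\}$ has positive probability. On $\mathcal U$, the conditional density of $\vartheta$ given $(\varrho,\bar x)$ lies between two positive constants. Let $\Delta$ be the projection of $L^2(d\vartheta/2\pi)$ onto the frequencies $N<\ell\le2N$, and let $|\cdot|_p$ denote $L^p$ norms on the circle.

\paragraph{The target.} On $\mathcal U$, the argument of $g$ changes sign at $\vartheta_0\pm\vartheta_1$, with $\vartheta_1\in[\pi/3,2\pi/3]$. Direct integration shows that the $\ell$-th Fourier coefficient of $f_\star$ has modulus
\[
\frac{a\varrho\sin\vartheta_1\,|\cos\ell\vartheta_1|}{\pi\ell^2}+O(\ell^{-3})\quad\text{(ReLU)},\qquad\frac{2|\sin\ell\vartheta_1|}{\pi\ell}\quad\text{(sign)}.
\]
Both $\cos^2\ell\vartheta_1$ and $\sin^2\ell\vartheta_1$ sum to $N/2+O(1)$ over $N<\ell\le2N$. So for large $N$ we have $|\Delta f_\star|_2\ge cN^{-\gamma}$, with $\gamma=3/2$ for the ReLU and $\gamma=1/2$ for the sign.

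\paragraph{The predictor.} Let $P=\sum_{\beta\in\Low(L)}a_\beta\He_\beta$ be given by Theorem~\ref{thm:rot}. Taylor expansion at $0$, with $\He_m'=\sqrt m\,\He_{m-1}$ and $|\He_m(0)|\le1$, gives $|\He_m(z)|\le e^{\sqrt m|z|}$ for all complex $z$. So on $\mathcal U$ the function $\vartheta\mapsto\He_{\beta_i}(z_i)\He_{\beta_j}(z_j)$ is bounded by $e^{C_1\sqrt{D(L)}}$ in the strip $|\mathrm{Im}\,\vartheta|\le1$. Its $\ell$-th Fourier coefficient is therefore at most $e^{C_1\sqrt{D(L)}-\ell}$.

The remaining factor $a_\beta(\|x\|)\prod_{l\ne i,j}\He_{\beta_l}(z_l)$ is constant on each circle, and its $L^1$ norm is at most $\Lambda$. Take $N=\lceil C_1\sqrt{D(L)}+4L\rceil$. Since $|\Low(L)|\le e^{3L}$, we get $\EE[\mathbf 1_{\mathcal U}|\Delta P|_2]\le\Lambda e^{-L}$.

\paragraph{Conclusion.} On each circle,
\[
|\Delta f_\star|_2\le|f_\star-f|_2+\sqrt N\,|f-P|_1+|\Delta P|_2 .
\]
Averaging over $\mathcal U$ and using Theorem~\ref{thm:rot} gives $cN^{-\gamma}\le C\sqrt{R(f)}+C\sqrt N\Lambda e^{-cL}$. Choose $L=C_2\log n$, with $C_2$ so large that $\Lambda e^{-cL}\le1/n$. By Proposition~\ref{prop:degree}, $N\asymp(\log n)^{(\alpha+1)/2}$. So $R(f)\ge cN^{-2\gamma}$ for large $n$, which is the claim. A source condition would contradict this bound through \eqref{eq:trunc}. \qed

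\subsection{Vanishing ridge}

\begin{lemma}\label{lem:ridgeless}
Assume \eqref{eq:power} with $\alpha>1$ and $d=\infty$. Fix a kernel \eqref{eq:rot} such that, for some $m\ge1$, $k_m(r,r)\ge cr^Ce^{-Cr^2}$ for all $r>0$. This holds for every standard kernel that is not a function of $(\|x\|,\|x'\|)$ alone. Then there is $A$ such that $\sup_{\lambda\ge0}\|\hat f_\lambda\|_\HH^2\le n^A$ with probability tending to one, where $\hat f_0$ is the minimum-norm interpolant.
\end{lemma}

\begin{proof}
Let $Z$ be the $n\times n$ matrix of the first $n$ whitened coordinates of the samples. Its smallest singular value, multiplied by $\sqrt n$, converges in law to an almost surely positive variable \citep{Ede88}. So with probability tending to one we have $ZZ^\top\succeq n^{-2}I_n$, and also $\sum_iy_i^2\le n^2$ and $n^{-2}\le\|x_i\|\le C\sqrt{\log n}$ for all $i$.

On this event $[\langle x_i,x_{i'}\rangle]\succeq\sigma_nZZ^\top$, so $[\langle u_i,u_{i'}\rangle]\succeq n^{-C}I_n$. The kernel matrix $K$ dominates the entrywise product of this matrix with the positive semi-definite matrix $[k_m(\|x_i\|,\|x_{i'}\|)\langle u_i,u_{i'}\rangle^{m-1}]$. By the Schur product theorem,
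\[
K\succeq n^{-C}\,\mathrm{diag}\big(k_m(\|x_i\|,\|x_i\|)\big)\succeq n^{-C'}I_n .
\]
Hence $\|\hat f_\lambda\|_\HH^2\le y^\top K^{-1}y\le n^{C'+2}$ for all $\lambda\ge0$.
\end{proof}

\end{document}
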